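# The Noise Threshold for Nearest Neighbor Recovery via PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbors of high-dimensional data are routinely computed after principal component analysis (PCA). A standard model for this practice takes $n$ arbitrary points in an unknown $k$-dimensional subspace of $\mathbb R^d$ and adds Gaussian noise of variance $\sigma^2$ to each coordinate. Raw distances identify the clean nearest neighbor up to $\sigma\approx d^{-1/4}$. Kannan, Shin and Woodruff recently reached $\sigma\approx k^{-1/4}$ by splitting the sample, assuming $n\ge d$ and a large $k$-th singular value. They asked whether the splitting can be avoided.

We determine the minimax noise threshold up to absolute constants, jointly in $n$, $d$, $k$, the distance gap and a leverage parameter. No singular value is assumed to be large, and $d$ may exceed $n$. We also answer their question: for $n\ge d$, a single PCA of the whole dataset suffices, under weaker conditions than were known with splitting. Finally, we prove distance bounds for arbitrary full-rank data under sub-Gaussian noise, with no eigengap.

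## 1 Introduction

Nearest neighbor search underlies many methods in classification, retrieval and graph-based learning. For noisy data, the neighbor of interest is the one that was nearest before the noise was added. Practitioners usually project onto a few principal components and search there. It is natural to ask how much noise this tolerates, and whether another method could tolerate more.

Abdullah, Andoni, Kannan and Krauthgamer [AAKK14] introduced a semi-random model for this setting. The clean points and the query lie in an unknown $k$-dimensional subspace. One point is within distance $1$ of the query, and all others are at distance at least $1+\varepsilon$. They showed that Gaussian noise with $\sigma\lesssim\varepsilon(d\log n)^{-1/4}$ preserves the nearest neighbor, and they designed spectral data structures for finding it.

Kannan, Shin and Woodruff [KSW26] went beyond this noise level. They divide the data into halves and project each half on the principal subspace of the other. Their analysis takes $n\ge d$ and requires

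$$
\sigma\lesssim\min\Big\{\frac{\varepsilon}{\sqrt{\log n}},\ \frac{\sqrt\varepsilon}{(k\log n)^{1/4}},\ \frac{\varepsilon s}{\sqrt n}\Big\},\tag{1}
$$

where $s$ is the smaller of the $k$-th singular values of the two clean halves. They show that recovery is impossible for $\sigma\gg k^{-1/4}$ or $\sigma\gg\varepsilon$. They leave open whether the algorithm works without splitting.

These results do not locate the threshold between $d^{-1/4}$ and $k^{-1/4}$. In particular, one very weak direction makes (1) vacuous, even if that direction hardly affects any distance.

### 1.1 Contributions

**The threshold.** We replace the singular value by a leverage parameter $\ell$, which measures how well the dataset represents the differences between the query and the points. With $m=\sqrt{k\log n}+\log n$, the largest tolerable noise level satisfies

$$
\sigma^2\asymp\min\Big\{\frac{\varepsilon^2}{\log n},\frac{\varepsilon}{R}\Big\},\qquad
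R=\min\Big\{\sqrt{d\log n},\ m+\sqrt{d\ell m}+\ell\sqrt{nd}\Big\}.
$$

The upper bound uses at most one singular value decomposition. The lower bound applies to all estimators and matches it, including the logarithms.

**PCA without splitting.** For $n\ge d$, ordinary PCA succeeds under (1), up to constants. The last term of (1) even improves to $\sqrt\varepsilon\,s/(nd)^{1/4}$. An upper bound on the rank can be used in place of the rank.

**Arbitrary data.** We also bound all pairwise distances after PCA for an arbitrary clean matrix and independent sub-Gaussian noise. When $n$ is a large multiple of $d$, the cutoff may lie anywhere in the spectrum, including among the noise eigenvalues.

**Organization of the paper.** Section 2 gives the model, the algorithm and the results. All proofs are in the appendix.

### 1.2 Related Works

Fourth-root rates are familiar from spectral clustering of spherical mixtures [VW04] and from feature matching [CD16]. The scale $\sqrt{nd}$ governs singular subspace estimation [CZ18], and the cost of learning an unknown direction appears in the sharp threshold for two Gaussian clusters [Nda22]. Our points need not form clusters, and their subspace need not be estimable.

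**Uniform denoising by PCA.** Tong, Wang and Wang [TWW23] bound the error of every projected point under a singular value condition. Such pointwise bounds cannot reach our threshold. At $\sigma=(k\log n)^{-1/4}$ with $k\gg\log n$, even projection on the true subspace leaves each point with an error much larger than $1$. We therefore estimate squared distances directly.

**Techniques.** Löffler, Zhang and Zhou [LZZ21] used Gaussian rotation invariance to remove a gap condition in spectral clustering, and we use the same symmetry. Leave-one-out arguments for PCA are developed in [AFW22, ZZ24]. Our non-Gaussian analysis also uses the excess risk identity of Reiß and Wahl [RW20], and adapts the Schur complement bound on eigenvalue density of Erdős, Schlein and Yau [ESY09].

## 2 Semi-random model and the noise threshold

The clean points are the columns $x_1,\dots,x_n$ of $X\in\mathbb R^{d\times n}$, and $x_n$ is the query. We observe $Y=X+\sigma E$, with columns $y_i$. Until Section 2.2, the entries of $E$ are independent standard Gaussians. We write $s_a(X)$ for the $a$-th largest singular value, and

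$$
t=\log n,\qquad W=\sqrt{nd},\qquad m_r=\sqrt{rt}+t,\qquad D_{ij}=\|x_i-x_j\|.
$$

Throughout, $n$ exceeds a sufficiently large constant and $d\ge t$.

**Definition 2.1 (Leverage of a pair).** Let $\Pi$ be the projector onto the row space of $X$. Define

$$
\ell_{ij}=\|\Pi(e_i-e_j)\|^2=\min\{\|w\|^2:Xw=x_i-x_j\}.
$$

Always $\ell_{ij}\le2$. If $X$ has rank $k$, then $\ell_{ij}\le D_{ij}^2/s_k(X)^2$. If $X$ is $\mu$-incoherent, meaning $\max_i\|\Pi e_i\|^2\le\mu k/n$, then $\ell_{ij}\le4\mu k/n$, however small its singular values are.

**Definition 2.2 (Instances).** The class $\mathcal C(k,\ell,\varepsilon)$ consists of the matrices $X$ of rank at most $k$ such that:

1. some $j^*<n$ has $D_{j^*n}\le1$, and every other $j<n$ has $D_{jn}\ge1+\varepsilon$;
2. $\ell_{jn}\le\ell\max\{1,D_{jn}^2\}$ for all $j<n$.

The second condition is vacuous for $\ell\ge2$. It holds with $\ell=1/s^2$ in the setting of (1).

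We use three scores. Let $P_r$ project onto the top $r$ left singular vectors of $Y$. Let $F=Y^\top Y-\sigma^2dI$, and let $Q$ project onto the eigenvectors of $F$ with eigenvalue above $\sigma^2T$. Set

$$
\begin{aligned}
\mathsf{raw}(i,j)&=\|y_i-y_j\|^2,\\
\mathsf{pca}_r(i,j)&=\|P_r(y_i-y_j)\|^2,\\
\mathsf{thr}_T(i,j)&=(e_i-e_j)^\top FQ\,(e_i-e_j).
\end{aligned}
$$

The last score is a squared PCA distance in which $\sigma^2d$ has been subtracted from each retained eigenvalue. Finally, define

$$
R=\min\big\{\sqrt{dt},\ m_k+\sqrt{d\ell m_k}+\ell W\big\},\qquad
\sigma_*^2=\min\{\varepsilon^2/t,\ \varepsilon/R\}.
$$

> **Algorithm 1: Nearest neighbor recovery**
>
> **Input:** $Y,k,\ell,\sigma$.
>
> 1. If $R=\sqrt{dt}$, use the score $\mathsf{raw}$.
> 2. Otherwise, if $n\ge d$, use $\mathsf{pca}_k$.
> 3. Otherwise, use $\mathsf{thr}_T$ with $T=C_0W+\sqrt{dm_k/\ell}$, where $C_0$ is the constant of Theorem 2.4.
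> 4. Return the $j<n$ for which the pair $(j,n)$ has the smallest score.

**Theorem 2.3 (Noise threshold).** There are absolute constants $c,C>0$ such that the following holds for all $2\le k\le\min\{d,2n/3\}$, $\ell>0$ and $0<\varepsilon\le1$.

(a) If $\sigma\le c\sigma_*$, then for every $X\in\mathcal C(k,\ell,\varepsilon)$, Algorithm 1 returns $j^*$ with probability at least $1-1/n$.

(b) If $\sigma\ge C\sigma_*$, then every estimator errs with probability at least $1/2$ on some $X\in\mathcal C(k,\ell,\varepsilon)$.

**Interpreting the parameters.** Take $\varepsilon$ constant, $k\ge\log n$, and $\ell\asymp k/n$, the value for data of bounded coherence. There are then three phases.

| Sample size | Threshold $\sigma_*$, up to constants |
|---|---|
| $n\le k^2/\log n$ | $(d\log n)^{-1/4}$ |
| $k^2/\log n\le n\le kd/\log n$ | $(n/(k^2d))^{1/4}$ |
| $n\ge kd/\log n$ | $(k\log n)^{-1/4}$ |

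In the first phase, no method improves on raw distances by more than a constant. In the last, the ambient dimension no longer affects the threshold.

### 2.1 Distances after a single PCA

The upper bound follows from a statement about all pairs.

**Theorem 2.4 (Post-PCA distances).** Let $X$ have rank $k\le2n/3$. There are absolute constants $C_0,C$ such that each bound below holds for all $i\ne j$ simultaneously, with probability at least $1-1/n$. In each bound, $\beta$ is a random offset that does not depend on the pair.

(a) If $n\ge d$ and $k\le r\le d$, then

$$
|\mathsf{pca}_r(i,j)-\beta-D_{ij}^2|\le C\big(\sigma D_{ij}\sqrt t+\sigma^2m_r+\sigma^2W\ell_{ij}\big).
$$

(b) If $n\le d$ and $T\ge C_0W$, then

$$
|\mathsf{thr}_T(i,j)-\beta-D_{ij}^2|\le C\big(\sigma D_{ij}\sqrt t+\sigma^2m_k(1+d/T)+\sigma^2T\ell_{ij}\big).
$$

**Corollary 2.5 (Splitting is unnecessary).** In the setting of Theorem 2.4(a), suppose $\min_{j<n}D_{jn}=1$, $0<\varepsilon\le1$, and

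$$
\sigma^2\le c\min\{\varepsilon^2/t,\ \varepsilon/m_r,\ \varepsilon s_k(X)^2/W\}.
$$

With probability at least $1-1/n$, the minimizer of $\|P_r(y_j-y_n)\|$ over $j<n$ is a $(1+\varepsilon)$-approximate nearest neighbor of $x_n$.

Since $s_k(X)\ge s$ and $W\le n$, condition (1) implies this condition with $r=k$, up to constants. This answers the question of [KSW26].

### 2.2 Arbitrary data and sub-Gaussian noise

Now let $X$ be any matrix. Let $E$ have independent entries with mean $0$, variance $1$ and sub-Gaussian norm at most $\kappa$. Define

$$
b_i(\Lambda)=\Lambda\,x_i^\top(XX^\top+\Lambda I)^{-1}x_i,
$$

which is $\Lambda$ times the ridge leverage score of $x_i$ [AM15].

**Theorem 2.6 (Arbitrary data).** There are constants $C_1,C_2,C$, depending only on $\kappa$, such that each bound below holds for all $i\ne j$ simultaneously, with probability at least $1-1/n$.

(a) If $n\ge C_1d$, $1\le r\le d$ and $\Lambda=\sigma^2W+s_{r+1}(X)^2$, then

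$$
|\mathsf{pca}_r(i,j)-2\sigma^2r-D_{ij}^2|\le C\Big(\sigma D_{ij}\sqrt t+\sigma^2m_r+\sigma^2r\sqrt{d/n}+b_i(\Lambda)+b_j(\Lambda)\Big).
$$

(b) If $n\le C_1d$ and $T=C_2W$, then

$$
|\mathsf{thr}_T(i,j)-D_{ij}^2|\le C\Big(\sigma D_{ij}\sqrt t+\sigma^2t\sqrt{d/n}+\max_l b_l(\sigma^2T)\Big).
$$

**Corollary 2.7.** Suppose $X$ satisfies the first condition of Definition 2.2, and its top $k$ right singular subspace is $\mu$-incoherent with $\mu k\ge t$. Suppose every point is within squared distance $c\varepsilon$ of the top $k$ left singular subspace, and $s_{k+1}(X)^2\mu k/n\le c\varepsilon$. Compute $\sigma_*$ with $\ell=\mu k/n$.

If $\sigma\le c\sigma_*$, then one of the three scores, chosen from the parameters alone, identifies $j^*$ with probability at least $1-1/n$. Here $c$ depends only on $\kappa$.

**Limitations.** Our results concern statistical recovery and do not give sublinear query time. All noise entries have the same variance. The score $\mathsf{thr}_T$ requires knowledge of $\sigma$, and the matching lower bound is for Gaussian noise.

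## A Organization of the appendix

Appendix B proves the Gaussian upper bounds, and Appendix C proves the lower bound. Appendix D treats arbitrary data and sub-Gaussian noise. Appendix E lists open questions.

## B Upper bound and proof

### B.1 Preliminaries

In the proofs of Theorems 2.4 and 2.6 we rescale so that $\sigma=1$. A scalar added to a matrix denotes a multiple of the identity.

"With high probability" (w.h.p.) means with failure probability at most $n^{-A}$, where $A$ can be any fixed constant at the expense of the constants in $\lesssim$. We only take unions of polynomially many events in $n$. It therefore suffices to treat one pair $(i,j)$, for which we write $D=D_{ij}$.

**Fact B.1 ([RV13, Theorem 1.1]; [Ver18, Theorems 2.6.3 and 4.6.1]).** Let $g$ have independent, centered, unit-variance sub-Gaussian coordinates. For a fixed vector $v$ and a fixed matrix $B$, w.h.p.

$$
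|\langle v,g\rangle|\lesssim\|v\|\sqrt t,\qquad |g^\top Bg-\operatorname{tr}B|\lesssim\|B\|_F\sqrt t+\|B\|t.
$$

In particular, $g^\top Bg\lesssim\operatorname{tr}B+t\|B\|$ if $B\succeq0$. If $Z\in\mathbb R^{N\times p}$ has independent, centered, isotropic sub-Gaussian rows, then w.h.p.

$$
\|Z^\top Z-N\|\lesssim\sqrt{N(p+t)}+p+t.
$$

Write $K=X^\top X$ and $J=E^\top E-d$, and let $P_X$ project onto the column space of $X$. The next lemma holds for any $X$ and sub-Gaussian noise.

**Lemma B.2.** If $n\lesssim d$, then w.h.p. $\|J\|\lesssim W$, $\|P_XE\|^2\lesssim n$, and

$$
K/2-CW\preceq F\preceq2K+CW.\tag{2}
$$

If $n\ge d$, then w.h.p.

$$
XX^\top/2-CW\preceq YY^\top-n\preceq2XX^\top+CW.\tag{3}
$$

*Proof.* Apply Fact B.1 to $E$ and to $E^\top U$, where the at most $n$ columns of $U$ are an orthonormal basis of the column space of $X$. This gives the two norm bounds. For every $v$,

$$
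|v^\top(F-K-J)v|=2|\langle Xv,Ev\rangle|\le\tfrac12\|Xv\|^2+2\|P_XEv\|^2.
$$

Since $n\lesssim W$, this proves (2). Transposing and using $d\ge t$ proves (3). ∎

Suppose (2) holds and $T/W$ is at least a large constant, so that

$$
K/2-T/4\preceq F\preceq2K+T/4.\tag{4}
$$

Put $L=K+T$. Let $H$ equal $F^{-1/2}$ on the range of $Q$ and zero on its orthogonal complement. Then $FH^2=Q$ and $L\preceq2(F+T)$. Consequently,

$$
\|F(I-Q)\|\le T,\quad\|L^{1/2}(I-Q)\|\le2\sqrt T,\quad\|L^{1/2}H\|\le2,\quad\|H\|\le T^{-1/2}.\tag{5}
$$

The middle two bounds also hold with $X$ in place of $L^{1/2}$.

### B.2 Pre-PCA distances

Applying Fact B.1 to $E(e_i-e_j)/\sqrt2$ gives, w.h.p.,

$$
|\mathsf{raw}(i,j)-2d-D^2|\lesssim D\sqrt t+\sqrt{dt}.\tag{6}
$$

### B.3 Post-PCA distances

**High-level idea.** Each score is a quadratic form in $a=e_i-e_j$. The part of $a$ in the row space of $X$ carries the signal, and PCA loses little of that signal when this part is short. The remaining part behaves like a uniformly random direction, so it contributes almost the same amount to every pair.

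Put $w=\Pi a$, $\Pi'=I-\Pi$ and $N=n-k\ge n/3$. Then $\|Xw\|=D$ and $\|w\|^2=\ell_{ij}\le2$. By Fact B.1, w.h.p.

$$
|\langle Xw,Ew\rangle|\lesssim D\sqrt t,\qquad\|Ew\|^2\lesssim d\ell_{ij}.\tag{7}
$$

**Lemma B.3.** Let $A=A(Y)\succeq0$ satisfy $A(YO)=O^\top A(Y)O$ for every orthogonal $O$. Set $M=\Pi'A\Pi'$ and $\beta_0=\operatorname{tr}M/N$. Then w.h.p.

$$
|a^\top Aa-w^\top Aw-2\beta_0|\lesssim\beta_0\ell_{ij}+\|\Pi'Aw\|\sqrt{t/n}+\frac{\|M\|_F\sqrt t+\|M\|t}{n}.
$$

*Proof.* Let $O$ be independent of $Y$, equal to the identity on the row space of $X$, and Haar distributed on $\ker X$. Since $XO=X$ and the noise is Gaussian, $YO$ has the law of $Y$.

Replacing $Y$ by $YO$ leaves every quantity in the statement unchanged except $a^\top Aa$. That term becomes $(w+z)^\top A(w+z)$ with $z=O\Pi'a$. Conditionally on $Y$, we may write $z=\sqrt{2-\ell_{ij}}\,g/\|g\|$, where $g$ is standard Gaussian in $\ker X$.

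By Fact B.1, w.h.p. $\|g\|^2\gtrsim n$ and $|g^\top Aw|\lesssim\|\Pi'Aw\|\sqrt t$. The matrix $M-\beta_0\Pi'$ has trace zero, and its Frobenius and operator norms are at most those of $M$. Hence

$$
|z^\top Az-\beta_0(2-\ell_{ij})|\lesssim(\|M\|_F\sqrt t+\|M\|t)/n.
$$

Expanding $(w+z)^\top A(w+z)$ finishes the proof. ∎

**Proof of Theorem 2.4(a).** Take $A=Y^\top P_rY$. Since $Y\Pi'=E\Pi'$ and $\|E\|^2\lesssim n$, the matrix $M$ has rank at most $r$ and norm $O(n)$. So $\beta_0\lesssim r\le W$, and the last term in Lemma B.3 is $O(m_r)$. Also, by (7),

$$
\|\Pi'Aw\|\sqrt{t/n}\lesssim\|Yw\|\sqrt t\lesssim D\sqrt t+t+d\ell_{ij}.
$$

It remains to estimate $w^\top Aw=\|Yw\|^2-\|(I-P_r)Yw\|^2$. By (7), the first term is $D^2+O(D\sqrt t+d\ell_{ij})$.

For the second term, write $YY^\top=Y\Pi Y^\top+B$ with $B=E\Pi'E^\top$. Fact B.1 gives $\|B-N\|\lesssim W$. As $Y\Pi Y^\top$ has rank at most $r$, every eigenvalue of $YY^\top$ after the $r$-th is at most $\lambda_{\max}(B)$. Thus every unit vector $v\in\ker P_r$ satisfies

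$$
\|\Pi Y^\top v\|^2=v^\top YY^\top v-v^\top Bv\le\lambda_{\max}(B)-\lambda_{\min}(B)\lesssim W.
$$

Therefore $\|(I-P_r)Yw\|^2\lesssim W\ell_{ij}$. Since $d\le W$, the claim follows with $\beta=2\beta_0$. ∎

**Proof of Theorem 2.4(b).** Take $A=FQ=FH^2F$. By (4), $Q$ has rank at most $k$. We have $F\Pi'=(X^\top E+J)\Pi'$, so (5) gives

$$
\|M\|^{1/2}=\|HF\Pi'\|\le2\|P_XE\|+\|J\|/\sqrt T\lesssim\sqrt{n(1+d/T)}.
$$

The last term in Lemma B.3 is therefore $O(m_k(1+d/T))$. Moreover, $\beta_0\lesssim k(1+d/T)\lesssim T$.

Next, $\Pi'Aw=\Pi'(E^\top X+J)Qw$, and $\|XQw\|\le D+2\sqrt{T\ell_{ij}}$ by (5). Hence

$$
\|\Pi'Aw\|\sqrt{t/n}\lesssim\sqrt t\big(D+\sqrt{T\ell_{ij}}+\sqrt{d\ell_{ij}}\big)\lesssim D\sqrt t+T\ell_{ij}+t(1+d/T).
$$

Finally, (5), (7) and $\|J\|\lesssim T$ give

$$
w^\top Aw=w^\top Fw+O(T\ell_{ij})=D^2+O(D\sqrt t+T\ell_{ij}).
$$

Lemma B.3 completes the proof, again with $\beta=2\beta_0$. ∎

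### B.4 Proof of Theorem 2.3(a) and Corollary 2.5

Return to the original scale. Suppose that, for some $\beta$ and every $j<n$,

$$
|\mathrm{score}(j,n)-\beta-D_{jn}^2|\le\tfrac\varepsilon4\max\{1,D_{jn}^2\}.\tag{8}
$$

Since $(1-\varepsilon/4)(1+\varepsilon)^2>1+\varepsilon/4$, a point within distance $1$ then has a smaller score than every point at distance at least $1+\varepsilon$.

In each case of Algorithm 1, (6) or Theorem 2.4 bounds the left side of (8) by

$$
C(\sigma\sqrt t+\sigma^2R)\max\{1,D_{jn}^2\}.
$$

In the third case we use $T\ell+m_kd/T\lesssim\ell W+\sqrt{d\ell m_k}$. Thus $\sigma\le c\sigma_*$ implies (8).

For Corollary 2.5, substituting $\ell_{jn}\le D_{jn}^2/s_k(X)^2$ in Theorem 2.4(a) gives (8). ∎

## C Lower bound and proof

We use $N=\lfloor n/3\rfloor$ *candidates*, one *remote point*, the query, and $N'=n-N-2\ge n/2$ *anchors*. The index $j^*$ is uniform among the candidates, and the other parameters of the instance may also be random.

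Let $\mathbb P_j$ be the law of $Y$ given $j^*=j$. By Fano's inequality, for any reference law $\mathbb Q$, every estimator succeeds with probability at most

$$
\frac{\max_j\mathrm{KL}(\mathbb P_j\|\mathbb Q)+\log2}{\log N}.
$$

This is at most $1/4$ if all the divergences are at most $t/10$. If, in addition, $X$ belongs to $\mathcal C(k,\ell,\varepsilon)$ with nearest neighbor $j^*$ with probability at least $1/2$, then Theorem 2.3(b) follows.

Let $e$ be the first coordinate vector of $\mathbb R^d$, and let $M$ be a sufficiently large number depending on $n$ and $\ell$. The hypothesis says that $\sigma^2\ge C^2\varepsilon^2/t$ or $\sigma^2\ge C^2\varepsilon/R$.

### C.1 The case $\sigma^2\ge C^2\varepsilon^2/t$

Put the query at $0$, candidate $j^*$ at $e$, the other candidates at $(1+\varepsilon)e$, and all remaining points at $Me$. Then $\ell_{jn}\le D_{jn}^2/M^2$, so $X$ is in the class. Let $\mathbb Q$ place every candidate at $(1+\varepsilon)e$. The divergence is $\varepsilon^2/(2\sigma^2)\le t/10$.

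### C.2 The case $\sigma^2\ge C^2\varepsilon/R$

Set $h=6\varepsilon/\sigma^2$ and $T=2h/\ell$. Then $h\le c_0R$, where $c_0=6/C^2$ is as small as we wish. In particular,

$$
h^2/d\le c_0^2t,\qquad h\le3c_0\max\{m_k,\sqrt{d\ell m_k},\ell W\}.\tag{9}
$$

We will choose random vectors $\theta,\zeta_1,\dots,\zeta_{N'}$ orthogonal to $e$ such that $\theta=\sum_a\omega_a\zeta_a$ with $\|\omega\|^2=\ell/2$. The points are placed as follows.

| Point | Position |
|---|---|
| Query | $\sigma\theta$ |
| Candidate $j^*$ | $e+\sigma\theta$ |
| Other candidates | $e$ |
| Anchor $a$ | $Me+\sigma\zeta_a$ |
| Remote point | $M^2e$ |

The distance condition holds whenever $\|\theta\|^2\ge h/2$, because $1+3\varepsilon\ge(1+\varepsilon)^2$.

The leverage condition holds for the anchors and the remote point once $M^2\ge2/\ell$. A candidate differs from the query by $e$ or by $e-\sigma\theta$. The first vector is $M^{-2}$ times the remote point. The second is represented by coefficients $-\omega_a$ on the anchors and $(1+M\sum_a\omega_a)/M^2$ on the remote point. For large $M$, both coefficient vectors have squared norm at most $\ell$.

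The first row of $Y$ is independent of $j^*$ and of the other rows. Discard it, divide by $\sigma$, and write $d'=d-1$. Under $\mathbb Q$, the candidates and the query will be pure noise, independent of the anchors.

Under $\mathbb P_j$, rotate the columns $j$ and $n$ into their normalized sum and difference. The difference is pure noise. The sum is

$$
y=\sqrt2\,\theta+g,\qquad g\sim N(0,I_{d'}).
$$

Only $y$ and the anchors contribute to the divergence. By (9), one of the next two constructions applies.

**An unknown subspace: $h\le3c_0\max\{m_k,\sqrt{d\ell m_k}\}$.** Let $p=\min\{k-1,\lfloor n/2\rfloor\}\ge k/2$. Let $U\in\mathbb R^{d'\times p}$ have independent $N(0,1/d')$ entries, and let $z$ be uniform on $\{\pm\sqrt{h/p}\}^p$. Take $\zeta_a=\sqrt T\,Ue_a$ for $a\le p$, take the other $\zeta_a$ to be zero, and set $\theta=Uz$.

Then $\omega=z/\sqrt T$ has the required norm, and $X$ has rank at most $k$. Also, $\|\theta\|^2\sim h\chi^2_{d'}/d'$ is at least $h/2$ with probability at least $1/2$.

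Give the anchors their true marginal law under $\mathbb Q$. Conditionally on the observed anchors, $U$ has a mean $\bar U$ and independent Gaussian entries of variance $1/(T+d')$. Marginally, $\bar U$ has independent centered Gaussian entries of variance $T/(d'(T+d'))$. Since $p\le d'$, the variable $\gamma=h\|\bar U\|^2$ satisfies

$$
\mathbb E\gamma^2\lesssim\gamma_0^2,\qquad\text{where }\gamma_0=\min\{h,\ 2h^2/(\ell d)\}\lesssim c_0m_k.
$$

The conditional law $\nu$ of $y$ is the mixture over $z$ of $N(\sqrt2\,\bar Uz,(1+\delta)I)$, where $\delta=2h/(T+d')$. Let $\nu_0=N(0,(1+\delta)I)$. Direct calculation gives

$$
\mathrm{KL}(\nu\|N(0,I))=\mathrm{KL}(\nu\|\nu_0)+\frac{d'}2\big(\delta-\log(1+\delta)\big)+\frac{\delta}{1+\delta}\mathbb E_z\|\bar Uz\|^2.
$$

The last two terms total at most $d'\delta^2/4+\delta\gamma$, which has expectation $O(h^2/d)$.

By convexity, $\mathrm{KL}(\nu\|\nu_0)\le\gamma$. With $z'$ an independent copy of $z$, the inequalities $\mathrm{KL}\le\log(1+\chi^2)$ and $\cosh u\le e^{u^2/2}$ also give

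$$
\mathrm{KL}(\nu\|\nu_0)\le\log\mathbb E_{z,z'}\exp\frac{2\langle\bar Uz,\bar Uz'\rangle}{1+\delta}\le\frac{2\gamma^2}{p}.
$$

Note that $\min\{m_k,m_k^2/k\}\le4t$. Averaging over the anchors therefore yields

$$
\mathrm{KL}(\mathbb P_j\|\mathbb Q)\lesssim h^2/d+\min\{\gamma_0,\gamma_0^2/k\}\lesssim c_0t.
$$

**A hidden direction: $h\le3c_0\ell W$.** Let $u$ and $v$ be independent and uniform on $\{\pm1/\sqrt{d'}\}^{d'}$ and $\{\pm1/\sqrt{N'}\}^{N'}$. Take $\zeta_a=\sqrt T\,v_au$ and $\theta=\sqrt h\,u$. Then $\omega=\sqrt{h/T}\,v$, the rank is two, and $X$ is always in the class.

Let the anchors be pure noise under $\mathbb Q$. With independent copies $u',v'$,

$$
\begin{aligned}
1+\chi^2(\mathbb P_j\|\mathbb Q)&=\mathbb E\exp\big(\langle u,u'\rangle(T\langle v,v'\rangle+2h)\big)\\
&\le e^{4h^2/d'}\,\mathbb E\exp\big(T^2\langle v,v'\rangle^2/d'\big)\\
&\le e^{4h^2/d'}\Big(1-\frac{2T^2}{N'd'}\Big)^{-1/2}.
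\end{aligned}
$$

We used that the two inner products are sub-Gaussian with variance proxies $1/d'$ and $1/N'$. Since $T\le6c_0W$, (9) gives $\mathrm{KL}(\mathbb P_j\|\mathbb Q)\lesssim c_0^2t$.

In both constructions the divergence is at most $t/10$ for small $c_0$. This proves Theorem 2.3(b). ∎

## D Arbitrary data and sub-Gaussian noise

**High-level idea.** Rotation invariance is no longer available. For Theorem 2.6(a), we compare PCA with the PCA of the data without points $i$ and $j$. Without a gap, the two projectors need not be close. However, the noise prevents many eigenvalues from gathering near the cutoff. We show that this is enough for both projectors to give nearly the same squared length to $y_i-y_j$.

In Sections D.1–D.3, $\rho=\sqrt{d/n}$ is at most a small constant. Let $X_0,Y_0$ be $X,Y$ with columns $i,j$ deleted. Let $S=Y_0Y_0^\top$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. By (3), w.h.p. $\lambda_d\ge n-CW\ge n/2$.

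The case $r=d$ is (6), so assume $r<d$. Put

$$
\tau=\lambda_{r+1},\qquad A=|S-\tau|,\qquad\alpha_a=|\lambda_a-\tau|.
$$

Let $P$ project onto the top $r$ eigenvectors of $S$.

### D.1 Eigenvalues near the cutoff

**Lemma D.1.** W.h.p., the function $\varphi(z)=\operatorname{tr}(S-z)^{-1}$ satisfies $|\varphi(z)|\lesssim\rho+t/\eta$ for all $z$ with $\eta=\operatorname{Im}z>0$.

*Proof.* Let $\xi_p$ be row $p$ of $Y_0$. Let $\mu_1\ge\dots\ge\mu_{d-1}$ and $v_1,\dots,v_{d-1}$ be the squared singular values and right singular vectors of $Y_0$ with that row deleted. They are independent of $\xi_p$. By interlacing, $\mu_c\ge n/2$ for all $c$.

For a projector $B$ and vectors $x,g$, we have $\|B(x+g)\|^2\ge\|Bg\|^2-\langle g,u\rangle^2$, where $u$ is the unit vector along $Bx$, or zero if $Bx=0$. Fact B.1 therefore shows that w.h.p., for all $p$ and all intervals $\mathcal I$ of indices,

$$
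\sum_{c\in\mathcal I}\langle\xi_p,v_c\rangle^2\ge|\mathcal I|/2-Ct.\tag{10}
$$

The rest of the proof is deterministic.

The weights $\omega_c=\eta/|\mu_c-z|^2$ are at most $1/\eta$, and their superlevel sets are intervals of indices. Integrating (10) over the levels gives

$$
\sum_c\omega_c\langle\xi_p,v_c\rangle^2\ge\tfrac12\sum_c\omega_c-Ct/\eta\ge\tfrac12\operatorname{Im}\varphi(z)-C't/\eta.
$$

The last step uses $\sum_c\omega_c\ge\operatorname{Im}\varphi(z)-1/\eta$, which follows from interlacing.

For $G=(S-z)^{-1}$, the Schur complement formula gives

$$
\operatorname{Im}(-1/G_{pp})=\eta+\sum_c\mu_c\omega_c\langle\xi_p,v_c\rangle^2.
$$

Suppose $\operatorname{Im}\varphi(z)\ge4C't/\eta$. Then

$$
\operatorname{Im}G_{pp}=|G_{pp}|^2\operatorname{Im}(-1/G_{pp})\ge\tfrac n8|G_{pp}|^2\operatorname{Im}\varphi(z).
$$

Summing over $p$ gives $\sum_p|G_{pp}|^2\le8/n$. By Cauchy–Schwarz, $|\varphi(z)|\le\sqrt8\rho$.

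Otherwise, move vertically upward from $z$ to the first height $y$ at which $\operatorname{Im}\varphi\ge4C't/y$, or to infinity if there is none. At the endpoint, $|\varphi|\le\sqrt8\rho$. At each height $y$ along the way, $|\varphi'|\le\operatorname{Im}\varphi/y\le4C't/y^2$. Integration gives $|\varphi(z)|\le\sqrt8\rho+4C't/\eta$. ∎

**Corollary D.2.** W.h.p., for every $h\ge t/\rho$,

$$
\#\{a:\alpha_a\le h\}\lesssim\rho h,\qquad
\sum_{a\le r}\frac1{\sqrt{\alpha_a+h}}\lesssim\sqrt{\rho r},\qquad
\sum_{a\le d}\frac1{\alpha_a+h}\lesssim\rho+\sqrt{\rho r/h}.
$$

*Proof.* The count is at most $2h\operatorname{Im}\varphi(\tau+\mathrm ih)\lesssim\rho h$. Hence the $q$-th smallest of $\alpha_1,\dots,\alpha_r$ satisfies $\alpha_{(q)}+h\gtrsim q/\rho$. Summing gives the second bound, which in turn gives $\sum_{a\le r}(\alpha_a+h)^{-1}\lesssim\sqrt{\rho r/h}$. Finally,

$$
\sum_{a>r}\frac1{\alpha_a+h}\le\sum_{a>r}\frac{\alpha_a+h}{\alpha_a^2+h^2}\le(\operatorname{Im}\varphi-\operatorname{Re}\varphi)(\tau+\mathrm ih)+\sum_{a\le r}\frac{\alpha_a}{\alpha_a^2+h^2},
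$$

and each term of the last sum is at most $2/(\alpha_a+h)$. ∎

### D.2 Removing two points

Coordinates now refer to the eigenbasis of $S$, and $A^{-1}$ is the inverse of $A$ on its range. Call a vector $v$ *$B$-regular* if $v=v^0+v^++v^-$, where $v^+\in\operatorname{range}P$ and $v^-\in\ker P$ both lie in the range of $A$, and

$$
(v^\pm)^\top A^{-1}v^\pm\le\frac1{32},\qquad\|v^0\|^2+\Gamma\le B,\qquad
\Gamma=\sum_{a\le r<c}\frac{(v_a^+)^2(v_c^-)^2}{\alpha_a+\alpha_c}.
$$

Terms of $\Gamma$ with zero numerator are omitted.

**Lemma D.3.** If $y_i$, $y_j$ and $v$ are $B$-regular, then $|v^\top(P_r-P)v|\le16B$.

*Proof.* Let $\Delta=P_r-P$ and $Z=\operatorname{tr}(A\Delta^2)$. Expanding $\Delta^2$ shows that

$$
P\Delta P=-P\Delta^2P,\qquad(I-P)\Delta(I-P)=(I-P)\Delta^2(I-P).\tag{11}
$$

Since $\operatorname{tr}\Delta=0$, it follows that $\operatorname{tr}(S\Delta)=\operatorname{tr}((S-\tau)\Delta)=-Z$. The optimality of $P_r$ gives $\operatorname{tr}(YY^\top\Delta)\ge0$. Thus

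$$
Z\le y_i^\top\Delta y_i+y_j^\top\Delta y_j.\tag{12}
$$

For any $B$-regular $v$, (11) and Cauchy–Schwarz give

$$
|(v^\pm)^\top\Delta v^\pm|=\|\Delta v^\pm\|^2\le\|\Delta A^{1/2}\|_F^2\,(v^\pm)^\top A^{-1}v^\pm\le Z/32.
$$

Hence $2|(v^0)^\top\Delta v^\pm|\le\|v^0\|^2+Z/32$. Also $|(v^0)^\top\Delta v^0|\le\|v^0\|^2$. Finally, $Z\ge\sum_{a\le r<c}(\alpha_a+\alpha_c)\Delta_{ac}^2$, so

$$
2|(v^+)^\top\Delta v^-|\le2\sqrt{Z\Gamma}\le Z/8+8\Gamma.
$$

Altogether, $|v^\top\Delta v|\le Z/4+8B$. Applying this to $y_i$ and $y_j$ in (12) gives $Z\le32B$, and the claim follows. ∎

### D.3 Proof of Theorem 2.6(a)

Write $b=b_i(\Lambda)+b_j(\Lambda)$, and let $c_1\le1/2$ be a small constant.

**Large leverage.** Suppose $b\ge c_1\Lambda$. The upper bound in (3) gives $\lambda_{r+1}(YY^\top)\le n+C\Lambda$. The lower bound then gives $\|(I-P_r)X\|^2\lesssim\Lambda$. Thus $\|(I-P_r)(y_i-y_j)\|^2\lesssim\Lambda+d\lesssim b$. The theorem follows from (6), since $r$, $d$ and $\sqrt{dt}$ are all $O(b)$.

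**Small leverage.** Suppose $b<c_1\Lambda$. Then

$$
x_ix_i^\top+x_jx_j^\top\preceq(b/\Lambda)(XX^\top+\Lambda)\preceq\tfrac12(XX^\top+\Lambda).
$$

Applying (3) to $Y_0$ gives $n-CW\le\lambda_d\le\tau\le n+C\Lambda$. So $\alpha_a\lesssim\Lambda$ for $a>r$, and

$$
XX^\top+\Lambda\preceq2(X_0X_0^\top+\Lambda)\preceq C(A+\Lambda).
$$

Let $v$ be any of $y_i$, $y_j$ and $(y_i-y_j)/\sqrt2$. Write $v=x+g$ for its signal and noise parts. The vector $g$ is independent of $S$ and satisfies the hypotheses of Fact B.1. Inverting the last display gives

$$
x^\top(A+\Lambda)^{-1}x\lesssim b/\Lambda.
$$

Let $x'$ be the part of $x$ on the indices $a\le r$ with $\alpha_a>\Lambda$. Then

$$
\|x-x'\|^2\lesssim b,\qquad x'^\top A^{-1}x'\lesssim b/\Lambda.\tag{13}
$$

Put $\eta=r+t/\rho$. Split $g=g^0+g^++g^-$ according to the index sets

$$
\mathcal I_0=\{a:\alpha_a\le\eta\},\qquad\mathcal I_+=\{a\le r:\alpha_a>\eta\},\qquad\mathcal I_-=\{a>r:\alpha_a>\eta\}.
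$$

Take $v^0=g^0+x-x'$, $v^+=g^++x'$ and $v^-=g^-$. Conditionally on $S$, Fact B.1, Corollary D.2 and (13) give, w.h.p.,

$$
\|v^0\|^2\lesssim b+\rho r+t,\qquad
(v^\pm)^\top A^{-1}v^\pm\lesssim\frac b\Lambda+\rho+\sqrt{\rho r/\eta}+\frac t\eta\lesssim c_1+\sqrt\rho.
$$

The second quantity is at most $1/32$ once $c_1$ is small and $C_1$ is large.

To bound $\Gamma$, use $(v_a^+)^2\le2(x_a')^2+2(g_a^+)^2$. The contribution of $x'$ is $O(\|g\|^2b/\Lambda)=O(b)$, because $d\le\Lambda$. For each $a\in\mathcal I_+$, Fact B.1 and Corollary D.2 give

$$
\sum_{c\in\mathcal I_-}\frac{g_c^2}{\alpha_a+\alpha_c}\lesssim\rho+\sqrt{\rho r/\alpha_a}.
$$

The weights on the right depend only on $S$ and are at most $2$. A second application of the same two results gives

$$
\sum_{a\in\mathcal I_+}g_a^2\big(\rho+\sqrt{\rho r/\alpha_a}\big)\lesssim\rho r+\sqrt{\rho r}\sum_{a\in\mathcal I_+}\alpha_a^{-1/2}+t\lesssim\rho r+t.
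$$

All three vectors are therefore $B$-regular with $B\lesssim b+\rho r+t$. For $v=(y_i-y_j)/\sqrt2$, independence and (13) give

$$
\begin{aligned}
\|Pv\|^2&=\|x\|^2-\|(I-P)x\|^2+2\langle Px,g\rangle+\|Pg\|^2\\
&=D^2/2+r+O(b+D\sqrt t+m_r).
\end{aligned}
$$

Lemma D.3 transfers this estimate to $\|P_rv\|^2=\mathsf{pca}_r(i,j)/2$. ∎

### D.4 Proof of Theorem 2.6(b)

We use Lemma B.2, (4) and (5). The implied constants in this section do not depend on $C_2$. Define

$$
\theta_i=e_i^\top KL^{-1}e_i=b_i(T)/T,\qquad\delta^2=\max_i\theta_i+t/n.
$$

Then $\operatorname{tr}(KL^{-1})+t\le n\delta^2$. It suffices to prove an error bound of $O(D\sqrt t+T\delta^2)$.

Write $e_i=w_i+z_i$ with $w_i=KL^{-1}e_i$ and $z_i=TL^{-1}e_i$. Then $\|w_i\|\le\delta$ and $\|Xz_i\|\le\sqrt T\delta$. Moreover,

$$
Fz_i=L^{1/2}p_i+q_i+Je_i,\qquad p_i=L^{-1/2}X^\top Yz_i,\quad q_i=E^\top Xz_i-Jw_i.\tag{14}
$$

Fact B.1 gives $\|L^{-1/2}X^\top Ee_i\|^2\lesssim n\delta^2$. Using $Yz_i=Xz_i+Ee_i-Ew_i$ and Lemma B.2, we obtain

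$$
\|p_i\|\lesssim\sqrt T\delta,\qquad\|q_i\|\lesssim T\delta.\tag{15}
$$

**Lemma D.4.** If $C_2$ is large enough, then w.h.p. $\|QJe_i\|\lesssim W\delta$.

*Proof.* Since $\|J\|\lesssim W$, we may assume $\delta\le1/2$. As $Qz_i=H^2Fz_i$, equations (5), (14) and (15) give

$$
\|Qe_i\|\le C\delta+\|QJe_i\|/T.\tag{16}
$$

Let $F_0$ be $F$ with row and column $i$ set to zero. Let $Q_0$ project onto its eigenvectors with eigenvalue above $T/2$, and put $Q_1=I-Q_0-e_ie_i^\top$. By (4) and interlacing,

$$
\operatorname{rank}Q_0\le\#\{\text{eigenvalues of }K\text{ above }T/8\}\le9n\delta^2.
$$

The matrix $Q_0E^\top$ is independent of $Ee_i$ and has norm $O(\sqrt d)$. So Fact B.1 gives

$$
\|Q_0Je_i\|=\|Q_0E^\top Ee_i\|\lesssim W\delta.
$$

Next, with $f=Q_1Fe_i$, we have

$$
Q_1F=F_0Q_1+fe_i^\top,\qquad\|F_0Q_1\|\le T/2,\qquad\|Q_1L^{1/2}\|^2\le3T.
$$

Applying the first identity to $w_i$ gives $f=F_0Q_1w_i+\theta_if+Q_1Fz_i$. Since $\theta_i\le1/4$, equations (14) and (15) imply $\|f\|\lesssim T$.

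Multiplying the same identity on the right by $H^2$ gives

$$
\|Q_1Q\|\le\tfrac12\|Q_1Q\|+\|f\|\,\|Qe_i\|/T,
$$

so $\|Q_1Q\|\lesssim\|Qe_i\|$. Together with (16), this yields

$$
\|QJe_i\|\le\|Q_0Je_i\|+(\|QQ_1\|+\|Qe_i\|)\|J\|\lesssim W\delta+\frac WT\|QJe_i\|.
$$

For large $C_2=T/W$, the last term is absorbed on the left. ∎

Now put $a=e_i-e_j$, $w=w_i-w_j$ and $z=z_i-z_j$. Equations (5), (14), (15) and Lemma D.4 give

$$
\begin{aligned}
z^\top FQz&=\|HFz\|^2=O(T\delta^2),\\
w^\top FQz&=w^\top L^{1/2}(p_i-p_j)+O(T\delta^2)=\langle Xw,Yz\rangle+O(T\delta^2),\\
w^\top FQw&=w^\top Fw+O(T\delta^2)=\|Xw\|^2+2\langle Xw,Ew\rangle+O(T\delta^2).
\end{aligned}
$$

Combining them,

$$
\mathsf{thr}_T(i,j)=D^2-\|Xz\|^2+2\langle Xw,Ea\rangle+O(T\delta^2).
$$

Here $\|Xz\|^2\le4T\delta^2$. The vector $Xw=XKL^{-1}a$ is deterministic and has norm at most $D$, so w.h.p. $|\langle Xw,Ea\rangle|\lesssim D\sqrt t$. This completes the proof. ∎

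### D.5 Proof of Corollary 2.7

If $R=\sqrt{dt}$, use (6). Otherwise, let $V$ hold the right singular vectors of $X$, and write $s_a=s_a(X)$. Then

$$
b_i(\Lambda)=\sum_a\frac{\Lambda s_a^2}{s_a^2+\Lambda}V_{ia}^2\le\Lambda\frac{\mu k}n+\sum_{a>k}s_a^2V_{ia}^2\le\Lambda\frac{\mu k}n+c\varepsilon.
$$

Apply the relevant part of Theorem 2.6, with $r=k$ in part (a). Since $\mu k\ge\max\{k,t\}$, the error is $O(\sigma D_{jn}\sqrt t+\sigma^2R+c\varepsilon)$. For small $c$, this implies (8). ∎

## E Future directions

We have located the noise threshold for nearest neighbor recovery and shown that it is attained without sample splitting. Two questions remain.

i) Can a data structure with sublinear query time operate at the noise level $\sigma_*$?

ii) What is the threshold when every point has its own unknown noise variance? The noise then no longer contributes a common offset to all distances.
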